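# The Best Rate for Approximately Solved Self-Consistent Equations with Smooth Survival Generators

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional survival functions can be estimated by solving weighted self-consistent equations, as in the SCENE method of Kim, Wang and Lu (2025). With $N$ subjects, $p$ covariates and a generator of integer smoothness $\beta$, their bound on the integrated squared error is at best $N^{-\beta/(2\beta+p)}$, and it rests on a curvature assumption. We show that this assumption fails for continuous covariates, and we determine how far the rate can be improved.

Suppose that $p\ge2$, the censoring hazard is bounded, survival to the end of the time window has probability bounded away from zero, and at least $N$ evaluation times are drawn independently from a density bounded above and below. If the min-max problem is solved to within a fixed fraction of its noise level, the best worst-case rate over all generator and discriminator classes is exactly $N^{-\beta/(2\beta+p-1)}$, whatever the dimension of the auxiliary noise. An explicit discriminator attains this rate with smoothness-constrained generators and no censoring model. The lower bound covers arbitrary classes, including networks of any size. It concerns the worst approximate solution, not the exact minimizer. For $\beta\ge2$, weights that also depend on time give a polynomially faster rate.

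## 1 Introduction

Risk prediction from censored data requires an estimate of the survival function given covariates. Without covariates, the Kaplan–Meier estimator solves the self-consistent equation of Efron (1967), in which each censored subject's future is imputed from the estimate itself. Kim, Wang and Lu (2025) extend this principle to regression. In their method, SCENE, a generator proposes a conditional survival function, and a discriminator looks for a weight $\phi(x)$ under which self-consistency fails. The method needs neither a conditional density nor a model for censoring.

Related work falls into three groups.

First, other generative survival methods learn the law of the observed data (Zhou et al., 2022) or use scores that involve the censoring law (Jonkers et al., 2026).

Second, rates for the loss studied here are available without censoring. For a $\beta$-smooth generator with $p_u$ auxiliary inputs, Chen, Guo and Shen (2026) obtain $N^{-\beta/(2\beta+p+p_u)}\log^{3/2}N$ with sparse networks. Chai, Fan and Gu (2026) obtain faster rates under further conditions, including a Lipschitz conditional distribution function. Pic et al. (2023) and Kunkel, Trabs and Gneiting (2026) give minimax rates when smoothness is imposed on the conditional law itself.

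Third, testing residuals against functions of the covariates is classical (Bierens, 1982), and Dikkala et al. (2020) analyze adversarial versions. Arora et al. (2017) show that a discriminator of limited capacity can leave poor approximate solutions.

The limitation studied here holds at every capacity. SCENE applies the same weight at all times, although an error in the survival function may affect different subjects at different times. We compute the cost of this restriction.

Our contributions are as follows. The upper bounds assume a bounded censoring hazard and independent evaluation times with a density bounded above and below. The rates also require $p\ge2$, at least $N$ evaluation times, and survival probabilities bounded away from zero.

- We find the optimal replacement for the curvature assumption of Kim et al. A population loss $\mathcal C$ guarantees squared error of order $\sqrt{\mathcal C\log(e/\mathcal C)}$, and no better.
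- We construct a discriminator that attains $N^{-\beta/(2\beta+p-1)}$ over smoothness-constrained generators. The exponent exceeds those of Kim et al. and Chen et al. and does not involve $p_u$.
- We prove a matching lower bound for approximate solutions, valid for every generator class and every discriminator class. A second lower bound applies to survival times with bounded densities.
- For $\beta\ge2$, we show that time-dependent weights do polynomially better at the same relative tolerance.

Section 2 defines the criterion and its approximate solutions. Section 3 treats the population loss, Section 4 gives the rates, and Section 5 discusses what remains open. Proofs and supporting lemmas are in the appendices.

## 2 Weighted Self-Consistent Equations

### 2.1 Notation and formulation

We observe $N$ independent copies of $Z=(\tilde T,\Delta,X)$, where $\tilde T=\min(T,C)$, $\Delta=\mathbf 1(T\le C)$ and $X\in[0,1]^p$. The target is $S^*(t|x)=P(T>t\mid X=x)$ on the window $[0,1]$. The error of a conditional survival function $S$ is
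$$\|S-S^*\|^2=E_X\int_0^1\{S(t|X)-S^*(t|X)\}^2\,dt .$$
The equations are evaluated at times $V_1,\dots,V_M$, with empirical distribution $\nu_M$. We write $\|\cdot\|_M$ for the norm of $L_2(\nu_M)$, $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2[0,1]$, and $P_N$ for the average over subjects.

**Assumption 1 (Censoring and evaluation times).** Given $X$, the variables $T$ and $C$ are independent, and $C$ has a hazard rate at most $\Lambda$ on $[0,1]$. The $V_m$ are independent of one another and of the data. Their common law $\nu$ has a density on $[0,1]$ between $v_0>0$ and $v_1$.

The censoring law may depend on $x$ in any measurable way. Constants in $\lesssim$ and $\asymp$ depend only on $\Lambda,v_0,v_1,p$ and the parameters $\beta,B,s_0$ introduced below, unless we say otherwise.

### 2.2 The min-max criterion and its approximate solutions

With the convention $0/0=0$, the self-consistency residual is
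$$\ell(t,Z,S)=S(t|X)-\mathbf 1(\tilde T>t)-(1-\Delta)\mathbf 1(\tilde T\le t)\frac{S(t|X)}{S(\tilde T|X)} .$$
As a function of $t$, it is a difference of two nonincreasing, right-continuous, $[0,1]$-valued functions. So is $R_S(t|x)=E\{\ell(t,Z,S)\mid X=x\}$.

Let $\Phi$ be a class of weights $\phi:[0,1]^p\to[0,1]$ and let $\mathcal S$ be a class of conditional survival functions. SCENE minimizes
$$F(S)=\sup_{\phi\in\Phi}\Big\|\frac1N\sum_{i=1}^N\phi(X_i)\,\ell(\cdot,Z_i,S)\Big\|_M\tag{1}$$
over $\mathcal S$. In the notation of Kim et al., $F(S)^2=\max_\phi C_{M,N}(S,\phi)$. As they do, we take minima to be attained and suprema to be measurable.

The value $F(S^*)$ is the noise level of the criterion, since it is nonzero only through sampling error. Call $\hat S\in\mathcal S$ an **$\epsilon$-solution** if
$$F(\hat S)\le\min_{S\in\mathcal S}F(S)+\epsilon F(S^*).\tag{2}$$
This notion is unchanged when $\Phi$ is rescaled. The accuracy guaranteed by (2) is
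$$\mathrm{Err}_\epsilon=\sup\{\|\hat S-S^*\|^2:\hat S\text{ is an }\epsilon\text{-solution}\}.$$
Upper bounds on $\mathrm{Err}_\epsilon$ apply in particular to exact minimizers.

## 3 Curvature of the Population Loss

At a fixed covariate value, the self-consistent equation is well conditioned. Put $w(t)=e^{-2\lambda t}$, where $\lambda=1+2v_1\Lambda e^{\Lambda}/v_0$.

**Proposition 1.** *Under Assumption 1, for every $S$ and $x$, the functions $D=(S-S^*)(\cdot|x)$ and $R=R_S(\cdot|x)$ satisfy*
$$\|D\|_2^2\lesssim\int wRD\,d\nu,\qquad \|D\|_2\asymp\|R\|_2 .$$

Conditioning deteriorates when the equations are averaged with a weight that ignores time. The population loss with all bounded weights is
$$\mathcal C(S)=\sup_{0\le\phi\le1}\int\big[E\{\phi(X)R_S(t|X)\}\big]^2\,\nu(dt).$$
Assumption 1 of Kim et al. requires $\|S-S^*\|^2\lesssim\mathcal C(S)$ for every conditional survival function $S$.

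**Theorem 1.** *Suppose Assumption 1 holds.*

*(a) For every $S$, $\ \|S-S^*\|^2\lesssim\big[\mathcal C(S)\log\{e/\mathcal C(S)\}\big]^{1/2}$.*

*(b) With uniform $X$ and no censoring, there are pairs $(S,S^*)$ with $\mathcal C(S)\downarrow0$ for which the two sides of (a) have the same order.*

*(c) If $X$ has no atoms, then for every $S^*$ the infimum of $\mathcal C(S)/\|S-S^*\|^2$ over $\|S-S^*\|>0$ is zero.*

## 4 The Best Rate for SCENE

### 4.1 A discriminator that improves the rate

Following the proof of Theorem 2 in Kim et al., we place the smoothness condition on the generator. Fix an integer $\beta\ge1$ and constants $B,s_0>0$. Let $\mathcal H$ consist of the nonnegative functions on $[0,1]^p$ whose weak derivatives of orders $0,\dots,\beta$ are bounded by $B$.

Call $S$ **admissible** if $S(1|x)\ge s_0$ for all $x$ and
$$S(t|x)=P\{G(U,x)>t\},$$
where each section $G(u,\cdot)$ is within $1/N$ of $\mathcal H$ in supremum norm. The auxiliary variable $U$ may have any dimension and any distribution. In particular, it may be uniform on finitely many fixed draws.

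Our discriminator groups subjects who have nearly the same value of a smooth function. Take $f\in\mathcal H$ and a dyadic cube $Q$ of level $l\ge0$, that is, of side $2^{-l}$. Let $P_Q$ be the Taylor polynomial of $f$ of degree $\beta-1$ at the lower corner of $Q$, with each derivative of order $k$ rounded down to a multiple of $2^{-l(\beta-k)}$. Set
$$b_l=2^{-l\beta},\qquad f_l=b_l\lfloor P_Q/b_l\rfloor\ \text{ on }Q,\qquad f_{-1}=0 .$$

A **group** is a nonempty set of the form
$$A=\{x:f_l(x)=a,\ f_{l-1}(x)=a'\}.$$
Its tree consists of the dyadic cubes of levels $0,\dots,l$ that meet $A$. Let $n(A)$ be the smallest number of nodes in this tree over all representations of $A$, and let $N_A=\#\{i:X_i\in A\}$. Define
$$\Phi^*=\Big\{\mathbf 1_A\big/\sqrt{n(A)N_A}:\ A\text{ is a group with }N_A\ge1\Big\}.\tag{3}$$
The rounding follows Kolmogorov and Tikhomirov (1959). Normalized residual sums are familiar from multiresolution methods (Davies and Kovac, 2001).

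**Theorem 2.** *Let $p\ge2$ and*
$$\rho=\frac{\beta}{2\beta+p-1}.$$
*Suppose Assumption 1 holds, $S^*$ is admissible, and $\mathcal S$ is a fixed class of admissible functions. Put $\alpha=\inf_{S\in\mathcal S}\|S-S^*\|$. With $\Phi=\Phi^*$, for every covariate distribution and every $\epsilon\in[0,1]$,*
$$E\,\mathrm{Err}_\epsilon\lesssim(N^{-1}+\alpha^2)^{\rho}+M^{-1/2}.$$

**Remark 1.** The size of $\mathcal S$ does not enter the bound. Suppose the true generator $G^*\ge0$ lies in the ball of radius $B$ in $W^{\beta,\infty}([0,1]^{p_u+p})$. A sufficiently large ReLU network $G$ satisfies $G^*\le G\le G^*+1/N$ (Yarotsky, 2017). Its survival function is admissible and has squared error at most $1/N$. The admissible members of a large enough network class therefore give the rate $N^{-\rho}$ when $M\ge N$.

### 4.2 A lower bound for every generator and discriminator

**Theorem 3.** *Let $p\ge2$ and $M\ge N$. Let $X$ be uniform, let there be no censoring, and let the $V_m$ satisfy Assumption 1. There are constants $c,N_0,B_0>0$, depending only on $\beta,p,v_0,v_1$, such that the following holds for $N\ge N_0$.*

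*Let $\mathcal S$ and $\Phi$ be arbitrary classes, which may depend on $X_1,\dots,X_N$ and $V_1,\dots,V_M$. Each truth below has the form $T=G^*(U,X)$, with $U$ uniform on $[0,1]$ and independent of $X$, $G^*$ nondecreasing in $u$, and $S^*(1|x)\ge1/4$.*

*(a) If $N^{-\beta/(\beta+p)}\le\epsilon^2\le1$, there is a truth whose generator has all derivatives in $(u,x)$ of order at most $\beta$ bounded by $B_0$, and for which*
$$P\big\{\mathrm{Err}_\epsilon\ge c(\epsilon^2/N)^{\beta/(2\beta+p-1)}\big\}\ge c .$$

*(b) If $N^{-\beta/(2\beta+p)}\le\epsilon^2\le1$, there is a truth whose generator has all derivatives in $x$ of order at most $\beta$ bounded by $B_0$, whose conditional density lies in $[1/3,1]$ on its support, and for which*
$$P\big\{\mathrm{Err}_\epsilon\ge c(\epsilon^2/N)^{2\beta/(3\beta+p-1)}\big\}\ge c .$$

The truth in (a) has conditional atoms, which smooth generators permit. Part (b) shows that a limitation remains without atoms. Its exponent is always below $2/3$. For $\beta\ge2$, it is also below the usual exponent $2\beta/(2\beta+p)$ for smooth conditional quantiles (Chaudhuri, 1991).

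**Corollary 1.** *Fix $p\ge2$, $p_u\ge1$, $B\ge B_0$ and $\epsilon\in(0,1]$, and let $M\ge N$. Let $\mathcal P$ contain the laws satisfying Assumption 1 for which $S^*(1|x)\ge1/4$ and $S^*$ is generated from uniform noise by a nonnegative function in the ball of radius $B$ in $W^{\beta,\infty}([0,1]^{p_u+p})$. Then, as $N\to\infty$,*
$$\inf_{\mathcal S,\Phi}\ \sup_{\mathcal P}\ E\,\mathrm{Err}_\epsilon\asymp N^{-\beta/(2\beta+p-1)} .$$
*The infimum is over the classes allowed in Theorem 3, and the constants may depend on $\epsilon$.*

The lower bound is Theorem 3(a). For the upper bound, apply Theorem 2 with $\mathcal S$ generated by a finite $1/N$-net, in supremum norm, of the possible true generators.

**Remark 2.** Here is the intuition for $p-1$. Move the event times in a covariate cube of side $h$ by $\delta=h^\beta$. These times are spread over an interval of length $h$. At any given time, only about $Nh^p\delta/h$ subjects are affected, and each is affected for a duration $\delta$. A weight that ignores time then has squared signal-to-noise ratio at most about $Nh^{p-1}\delta^2$. Lemma 4 makes this precise for an arbitrary class of weights.

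### 4.3 Weights that depend on time

Now let the discriminator choose a time horizon $f(x)$ for each subject:
$$F^\dagger(S)=\sup_{f\in\mathcal H}\Big|\int w(t)\,P_N\big[\mathbf 1\{t<f(X)\}\,\ell(t,Z,S)\big]\,\nu_M(dt)\Big|.\tag{4}$$
Define $\mathrm{Err}^\dagger_\epsilon$ by using $F^\dagger$ in (2), and put
$$r_N=\begin{cases}N^{-\beta/(\beta+p)},&\beta<p,\\ N^{-1/2}\log(eN),&\beta\ge p.\end{cases}$$

**Proposition 2.** *Suppose Assumption 1 holds and $\mathcal S$ is a class of admissible functions containing $S^*$. Then $E\,\mathrm{Err}^\dagger_\epsilon\lesssim r_N+M^{-1/2}$ for every $\epsilon\in[0,1]$.*

For $p,\beta\ge2$, the rate $r_N$ is polynomially smaller than $N^{-\rho}$. In that range, Corollary 1 describes a limitation of criterion (1), and the data permit more. For example, take $p=p_u=5$ and $\beta=2$. The exponent stated by Kim et al. is $2/9$, the best exponent for (1) at a fixed tolerance is $1/4$, and (4) attains $2/7$.

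**Remark 3.** For $\beta\ge2$, a lower bound of order $N^{-\rho}$ over all the classes in Theorem 3 cannot hold at $\epsilon=0$. Without censoring, a minimizer of (4) depends on the outcomes only through the binary array $\mathbf 1(T_i>V_m)$. For each possible array, take that minimizer and alter it at the $N$ points $X_i$ so that it reproduces the array. Let $\mathcal S$ consist of these functions and let $\Phi$ contain all weights. The exact minimizer of (1) then agrees almost everywhere with the minimizer of (4). A positive tolerance excludes such encodings.

## 5 Discussion

For smooth generators and $p\ge2$, the exponent guaranteed by approximately solving the SCENE problem can be raised to $\beta/(2\beta+p-1)$ and no further. The conclusion degrades only gradually as the tolerance shrinks. By Theorem 3(a), a guarantee of order $N^{-\beta/(\beta+p)}$ would require $\epsilon^2\lesssim N^{-(\beta-1)/(\beta+p)}$.

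The results are statistical and do not address computation. Theorem 2 uses constrained generators and the discriminator (3), so it gives no rate for the unconstrained networks trained by Kim et al. We do not determine the risk of exact minimizers for a particular architecture, and we do not claim that Theorem 3(b) is sharp.

The lower bounds also hold when the evaluation times are independent draws from the law of the observed time, conditioned to lie in the window; see the end of Appendix A.5. Reusing the training times, or choosing a singular $\nu$, is not covered.

## Appendix A: Proofs

Throughout, the $\xi$'s are independent uniform signs. For symmetrization, contraction and the Khintchine–Kahane inequalities, see Ledoux and Talagrand (1991, Chapters 4 and 6).

### A.1 Proof of Proposition 1

Suppress $x$. On $[0,1]$, the censoring time has density $g\le\Lambda$ and survival function $S_C\ge e^{-\Lambda}$. Conditional independence gives
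$$R(t)=S(t)-S^*(t)S_C(t)-\int_0^t\frac{S(t)}{S(s)}S^*(s)g(s)\,ds
=S_C(t)D(t)+\int_0^t\frac{S(t)}{S(s)}D(s)g(s)\,ds .$$
The ratio lies in $[0,1]$, so $\|R\|_2\le(1+\Lambda)\|D\|_2$.

For the other direction, use the usual exponential weighting for Volterra equations. With $y(t)=e^{-\lambda t}|D(t)|$, Young's convolution inequality gives
$$\int wRD\,d\nu\ge v_0e^{-\Lambda}\|y\|_2^2-v_1\Lambda\iint_{s<t}e^{-\lambda(t-s)}y(s)y(t)\,ds\,dt
\ge\Big(v_0e^{-\Lambda}-\frac{v_1\Lambda}{\lambda}\Big)\|y\|_2^2 .$$
The last expression is at least $\tfrac12v_0e^{-\Lambda-2\lambda}\|D\|_2^2$. Cauchy–Schwarz then gives $\|D\|_2\lesssim\|R\|_2$. ∎

### A.2 Proof of Theorem 1

**Part (a).** Write $\eta=\mathcal C(S)^{1/2}\le1$ and $R=R_S(\cdot|X)$. For $a\in L_2[0,1]$, use the weight $\mathbf 1(\langle a,R\rangle>0)$ and its complement to obtain
$$E|\langle a,R\rangle|\le2v_0^{-1/2}\eta\|a\|_2 .\tag{5}$$
If $\eta=0$, this gives $R=0$ almost everywhere, and the claim follows from Proposition 1. Assume $\eta>0$.

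For a dyadic interval $I$, let $H_I$ equal $1$ on its left half, $-1$ on its right half and $0$ elsewhere. Put $a_I=\langle R,H_I\rangle$ and $a_*=\sup_I|a_I|$. We first show that
$$\|R\|_2^2\le|\langle R,1\rangle|+8a_* .\tag{6}$$
This is a one-dimensional Haar version of an inequality of Cohen et al. (2003).

Take the intervals open on the left. Let $\mu$ be the variation measure of $R$ on $(0,1]$, which has mass at most $2$, and put $y_I=|I|\mu(I)$. Then $|a_I|\le\min(a_*,y_I)$, so
$$\sum_I\frac{a_I^2}{|I|}\le\int\sum_{I\ni t}\min\Big(y_I,\frac{a_*^2}{y_I}\Big)\,\mu(dt).$$
Along the nested intervals containing $t$, the number $y_I$ at least halves at each step. The terms with $y_I\le a_*$ therefore sum to at most $2a_*$, and so do the others. Parseval's identity and $|R|\le1$ give (6).

Next, $|a_I|\le|I|$. Khintchine's inequality and (5) yield
$$Ea_*\le\eta+E\Big(\sum_{|I|\ge\eta}a_I^2\Big)^{1/2}
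\lesssim\eta+E\Big|\Big\langle R,\sum_{|I|\ge\eta}\xi_IH_I\Big\rangle\Big|
\lesssim\eta\{1+\log_2(1/\eta)\}^{1/2}.$$
The last step uses $\|\sum\xi_IH_I\|_2^2=\sum|I|$. Combining this with (5), (6) and Proposition 1 proves (a).

**Part (b).** There are $n=2^J-1$ dyadic intervals longer than $2^{-J}$. Partition the covariate space into $n$ sets of equal probability, indexed by these intervals. On the set indexed by $I$, let $S^*$ put mass $1/2$ at each endpoint of $I$, and let $S$ put all its mass at the midpoint.

On that set, $R_S=S-S^*=H_I/2$ almost everywhere. By orthogonality, $\|S-S^*\|^2=J/(4n)$ and $\mathcal C(S)\asymp J/n^2$. Since $\log\{e/\mathcal C(S)\}\asymp J$ as $J\to\infty$, the claim follows.

**Part (c).** Change $S^*$ only on a covariate set of probability $\pi$. At each $x$ in that set, replace it on the window by the constant $0$ or $1$, whichever is farther in $L_2$. Then $\|S-S^*\|^2\ge\pi/4$ and $\mathcal C(S)\le\pi^2$. Let $\pi\downarrow0$. ∎

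### A.3 Proof of Proposition 2

Define
$$J_{S,f}(Z)=\int w(t)\,\mathbf 1\{t<f(X)\}\,\ell(t,Z,S)\,\nu(dt),\qquad
\Gamma_N=\sup_{S,f}|P_NJ_{S,f}-EJ_{S,f}|,$$
where the supremum is over admissible $S$ and $f\in\mathcal H$. Let $\kappa_M=\sup_I|\nu_M(I)-\nu(I)|$, with the supremum over intervals. Lemma 2 gives $E\Gamma_N\lesssim r_N$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $E\kappa_M\lesssim M^{-1/2}$.

An admissible function is a mixture of indicators $\mathbf 1\{t<G(u,x)\}$. Applying this to both $S$ and $S^*$ in Proposition 1 gives
$$\|S-S^*\|^2\lesssim E\int wR_S\,(S-S^*)\,d\nu\le2\sup_{f\in\mathcal H}|EJ_{S,f}|+2v_1/N .$$
The integrand of $J_{S,f}$ is a difference of two nonincreasing $[0,1]$-valued functions of $t$. Replacing $\nu$ by $\nu_M$ therefore changes its integral by at most $2\kappa_M$. Hence, simultaneously for all admissible $S$,
$$\|S-S^*\|^2\lesssim F^\dagger(S)+\Gamma_N+\kappa_M+N^{-1}.\tag{7}$$

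Since $EJ_{S^*,f}=0$, we have $F^\dagger(S^*)\le\Gamma_N+2\kappa_M$. Every $\epsilon$-solution satisfies $F^\dagger(\hat S)\le2F^\dagger(S^*)$. Substitute into (7) and take expectations. ∎

### A.4 Proof of Theorem 2

**Comparison of the two criteria.** We claim that, for every $S$ and with $\eta=\sqrt N\,F(S)$,
$$F^\dagger(S)\lesssim\eta^{2\rho}+\kappa_M .\tag{8}$$
Put $b=\max(\eta^{2\rho},\kappa_M)>0$. If $b\ge1$, the claim holds because $F^\dagger\le1$. Otherwise let $L$ be the largest level with $b_L\ge b$, so that $b_L\asymp b$.

For $f\in\mathcal H$ and $t\in[0,1]$,
$$\mathbf 1(t<f)=\sum_{l=0}^L\{\mathbf 1(t<f_l)-\mathbf 1(t<f_{l-1})\}+\{\mathbf 1(t<f)-\mathbf 1(t<f_L)\}.$$
By Lemma 1(a), for each $x$ the last term is supported on an interval of length $O(b_L)$. Its contribution to (4) is thus $O(b_L+\kappa_M)=O(b)$.

The level-$l$ groups of $f$ partition the covariate space. On such a group $A$, the $l$th summand equals $\pm\mathbf 1_{I_A}(t)$, where the interval $I_A$ does not depend on $x$ and has length $O(b_l)$. Since $\kappa_M\le b_l$, we have $\nu_M(I_A)\lesssim b_l$.

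Apply Cauchy–Schwarz in $t$, then (3), then Cauchy–Schwarz over the groups. Level $l$ contributes at most
$$\sum_A\nu_M(I_A)^{1/2}\{n(A)N_A\}^{1/2}F(S)
\lesssim b_l^{1/2}\,\eta\Big\{\sum_An(A)\Big\}^{1/2}
\lesssim\eta\,2^{l(p-1)/2},$$
where the last step is Lemma 1(c). Because $p\ge2$, the sum over $l\le L$ is $O(\eta\,b^{-(p-1)/(2\beta)})$. This is $O(b)$, since $\eta\le b^{1/(2\rho)}$ and $1/(2\rho)=1+(p-1)/(2\beta)$. This proves (8).

**The criterion at a fixed function.** Fix $\bar S$ and write $\ell(\cdot,Z_i,\bar S)=R_i+\zeta_i$, where $R_i=R_{\bar S}(\cdot|X_i)$. Condition on the covariates and evaluation times. The $\zeta_i$ are independent and centered, with $E\|\zeta_i\|_M^2\le1$. Changing one outcome changes their sum by at most $2$ in norm. The bounded differences inequality gives
$$P\Big\{\Big\|\sum_{i:X_i\in A}\zeta_i\Big\|_M>(1+y)\sqrt{n(A)N_A}\Big\}\le e^{-y^2n(A)/2},\qquad y>0 .$$
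By Lemma 1(b), the sum of these bounds over all groups is at most $\sum_{n\ge1}e^{(c'-y^2/2)n}$. Integrating the tail shows that
$$E\sup_A\ \{n(A)N_A\}^{-1/2}\Big\|\sum_{i:X_i\in A}\zeta_i\Big\|_M\lesssim1 .$$

For the conditional means,
$$\Big\|\sum_{i:X_i\in A}R_i\Big\|_M\le N_A^{1/2}\Big(\sum_{i=1}^N\|R_i\|_M^2\Big)^{1/2}.$$
Unconditionally, $E\|R_i\|_M^2\lesssim\|\bar S-S^*\|^2$ by Proposition 1. Therefore
$$E\{\sqrt N\,F(\bar S)\}\lesssim N^{-1/2}+\|\bar S-S^*\|.\tag{9}$$

**Conclusion.** Choose $\bar S\in\mathcal S$ with $\|\bar S-S^*\|\le\alpha+N^{-1/2}$. Every $\epsilon$-solution satisfies $F(\hat S)\le F(\bar S)+F(S^*)$. Since $2\rho<1$, equations (7)–(9) and Jensen's inequality give
$$E\,\mathrm{Err}_\epsilon\lesssim(N^{-1}+\alpha^2)^\rho+r_N+M^{-1/2}.$$
Finally, $r_N\lesssim N^{-\rho}$, because $\rho\le\beta/(\beta+p)$ and $\rho<1/2$. ∎

### A.5 Proof of Theorem 3

We couple two well-separated truths so that their empirical criteria are uniformly close. The hypotheses are bump perturbations of the kind used in boundary estimation (Korostelev and Tsybakov, 1993). We do not need their sampling distributions to be close.

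**Scales.** Let $q=1$ in part (a) and $q=2$ in part (b). A small constant $c_0\in(0,1)$ will be chosen below. Let $h$ be the largest number such that $1/h\in4\mathbb N$ and, with $\delta=h^\beta$,
$$Nh^{p-1}\delta^{q+1}\le c_0\epsilon^2 .\tag{10}$$
Then $\delta\asymp(c_0\epsilon^2/N)^{\beta/\{(q+1)\beta+p-1\}}$, so $\delta^q$ has the claimed order.

Write $\epsilon^2=N^{-k}$, where $0\le k\le\beta/(q\beta+p)$. Then
$$\delta/\epsilon^2\lesssim N^{-\{\beta-k(q\beta+p-1)\}/\{(q+1)\beta+p-1\}},$$
and the exponent is negative and bounded away from zero. Also, $\delta$ is at least a constant, depending on $c_0$, times $N^{-2\beta/(2\beta+1)}$. Uniformly over the allowed $\epsilon$,
$$\delta\log N=o(\epsilon^2),\qquad\log N=o(M\delta).\tag{11}$$

**Hypotheses.** We construct disjoint blocks $\mathcal B_j$ in $(u,x)$-space, a base generator $G_0$, and generators $G_\theta$ with one sign $\theta_j$ per block. Write $S_\theta$ for the survival function of $G_\theta$. They will have four properties.

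- **(P1)** Outside the blocks, $G_\theta=G_0$. On $\mathcal B_j$, $G_\theta$ depends on $\theta$ only through $\theta_j$, and $|G_\theta-G_0|\le\delta$.
- **(P2)** For every interval $I\subset[-1,3/2]$ of length $\delta$, $\ P\{(U,X)\in\mathcal B_j,\ G_0(U,X)\in I\}\lesssim h^{p-1}\delta^q$.
- **(P3)** For every $x$, each of the events $G_\theta(U,x)\le3/4$ and $G_\theta(U,x)>1$ has probability at least $1/4$.
- **(P4)** If $\theta$ and $\theta'$ differ in at least a quarter of their coordinates, then $\|S_\theta-S_{\theta'}\|^2\gtrsim\delta^q$.

Fix a nonzero smooth function $\psi$ supported in $(0,1)^p$, with derivatives of orders $0,\dots,\beta$ bounded by $1/8$. Choose it odd under $x_2\mapsto1-x_2$. Partition $[0,1]^p$ into cubes $Q$ of side $h$ with lower corners $x_Q$, and put $\psi_Q(x)=\psi\{(x-x_Q)/h\}$. In both constructions, $G_0$ is obtained by setting $\theta=0$.

*For part (a)*, let $\chi$ be smooth and nonincreasing, equal to $1$ on $[0,1/2]$ and to $0$ on $[3/4,1]$. Set
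$$f_\theta(x)=\frac{1+x_1}4+\delta\sum_Q\theta_Q\psi_Q(x),\qquad G_\theta(u,x)=2-\chi(u)\{2-f_\theta(x)\}.$$
The blocks are $[0,1]\times Q$. Monotonicity in $u$, (P1) and (P3) are immediate, and the derivative bounds follow from $\delta=h^\beta$.

If $G_0(u,x)\le3/2$, then $\chi(u)\ge1/4$. For such $u$, the slope of $G_0$ in $x_1$ is at least $1/16$, and integrating over $x_1$ gives (P2).

The generator is nondecreasing in $f_\theta(x)$ and equals it for $u\le1/2$. Hence $|S_\theta-S_{\theta'}|\ge1/2$ at all times strictly between $f_\theta(x)$ and $f_{\theta'}(x)$. Each differing sign contributes at least a constant times $\delta h^p$ to the squared distance, which gives (P4).

*For part (b)*, let $\tau(s)=\max\{0,\min(s,1-s)\}$ and set
$$G_\theta(u,x)=2u+\frac{x_1}4+\delta\sum_Q\sum_{m=0}^{1/(4\delta)-1}\theta_{Q,m}\,\psi_Q(x)\,\tau(u/\delta-m).$$
The blocks are $[m\delta,(m+1)\delta)\times Q$. The slope in $u$ lies in $[1,3]$, which gives the density bounds. Smoothness in $x$, (P1) and (P3) are immediate. Integrating over $x_1$ and then $u$ gives (P2).

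For fixed $x$, all the generators map $[0,1/4]$ onto the same subinterval of $[0,1]$. On it, $1-S_\theta(\cdot|x)$ is the inverse of $G_\theta(\cdot,x)$. The substitution $t=G_\theta(u,x)$ and the slope bounds give
$$\int_0^1(S_\theta-S_{\theta'})^2\,dt\ge\frac19\int_0^{1/4}(G_\theta-G_{\theta'})^2\,du .$$
Each differing sign contributes at least a constant times $\delta^3h^p$. There are $h^{-p}/(4\delta)$ blocks, so (P4) follows.

**Coupling.** Draw $\theta$ and $\theta'$ independently and uniformly. Generate both datasets from the same $(U_i,X_i)$ and $V_m$, so that they share $\mathcal S$ and $\Phi$. Put $Y_{\theta,i}(t)=\mathbf 1\{G_\theta(U_i,X_i)>t\}$, and let $F_\theta$ be the resulting criterion. Without censoring, the residual is $S(\cdot|X_i)-Y_{\theta,i}$. Thus
$$N\sup_S|F_\theta(S)-F_{\theta'}(S)|\le\Omega:=\sup_{\phi\in\Phi}\Big\|\sum_i\phi(X_i)(Y_{\theta,i}-Y_{\theta',i})\Big\|_M .\tag{12}$$
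We compare both $\Omega$ and the noise level with
$$\omega=E_\xi\sup_{\phi\in\Phi}\Big|\sum_i\xi_i\phi(X_i)\Big| .$$

**Lower bound on the noise level.** With probability tending to one, $\nu_M([3/4,1])\ge v_0/8$. Condition on such evaluation times, on the covariates and on $\theta$. The variables
$$\zeta_i=\int\{Y_{\theta,i}(t)-S_\theta(t|X_i)\}\,\nu_M(dt)$$
are independent, centered and bounded by one. On the two events in (P3), their values differ by at least $v_0/8$. Hence $E|\zeta_i|\ge v_0/32$.

Put $\Sigma=\sup_\phi|\sum_i\phi(X_i)\zeta_i|$, so that $\Sigma\le NF_\theta(S_\theta)$. Symmetrization, Jensen's inequality and contraction give
$$E\Sigma\ge\tfrac12E\sup_\phi\Big|\sum_i\xi_i|\zeta_i|\phi(X_i)\Big|
\ge\tfrac12E_\xi\sup_\phi\Big|\sum_i\xi_i\,E|\zeta_i|\,\phi(X_i)\Big|\ge\frac{v_0}{64}\,\omega .$$
Symmetrization, contraction and Kahane's inequality give $E\Sigma^2\lesssim\omega^2$. By the Paley–Zygmund inequality, there is $c_1>0$, depending only on $v_0$, such that for large $N$,
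$$P\{NF_\theta(S_\theta)\ge c_1\omega\}\ge c_1 .\tag{13}$$

**Upper bound on the difference of criteria.** Let $I_i$ be the closed interval of radius $\delta$ about $G_0(U_i,X_i)$. Write $i\in j$ when $(U_i,X_i)\in\mathcal B_j$.

Cover $[-\delta,1+\delta]$ by $O(1/\delta)$ intervals of length $\delta$. The numbers of blocks and intervals are polynomial in $N$. By (P2), (11) and the binomial Chernoff bound, with probability tending to one,
$$\max_j\sup_{t\in[0,1]}\#\{i\in j:t\in I_i\}\lesssim Nh^{p-1}\delta^q+\log N,\qquad\max_i\nu_M(I_i)\lesssim\delta .\tag{14}$$
This event does not involve the signs, and its constants do not depend on $c_0$.

By (P1), for $i\in j$ we can write $Y_{\theta,i}=\bar Y_i+\theta_jW_i$. Here $\bar Y_i$ and $W_i$ do not depend on $\theta$, and $|W_i|\le\mathbf 1_{I_i}$. Subjects outside the blocks do not contribute to $\Omega$; give them $W_i=0$ and an extra block.

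On the event (14), Cauchy–Schwarz at each time gives, for all real $y_i$,
$$\Big\|\sum_{i\in j}y_iW_i\Big\|_M^2\le\int\Big(\sum_{i\in j}\mathbf 1_{I_i}\Big)\Big(\sum_{i\in j}y_i^2\mathbf 1_{I_i}\Big)d\nu_M\le\sigma^2\sum_{i\in j}y_i^2 .$$
By (10) and (11), for large $N$ we may take
$$\sigma^2\lesssim Nh^{p-1}\delta^{q+1}+\delta\log N\lesssim c_0\epsilon^2 .$$

Apply Lemma 4 to the vectors $(\phi(X_i))_{i\le N}$, $\phi\in\Phi$, once for $\theta$ and once for $\theta'$. On (14), it gives $E_{\theta,\theta'}\Omega\lesssim\sqrt{c_0}\,\epsilon\,\omega$. For a sufficiently small $c_0$ and large $N$, Markov's inequality now yields
$$P(\Omega>c_1\epsilon\omega/2)\le c_1/4 .\tag{15}$$
If $\omega=0$, then $\Omega=0$, so that case causes no difficulty.

**Conclusion.** The number of blocks tends to infinity. With probability tending to one, $\theta$ and $\theta'$ therefore differ in at least a quarter of their coordinates. By (12), (13), (15) and (P4), with probability at least $c_1/2$,
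$$\sup_S|F_\theta(S)-F_{\theta'}(S)|\le\tfrac\epsilon2F_\theta(S_\theta),\qquad\|S_\theta-S_{\theta'}\|^2\ge c_2\delta^q$$
for a constant $c_2>0$.

On this event, let $\hat S$ minimize $F_{\theta'}$ over $\mathcal S$. Then $F_\theta(\hat S)\le\min_{\mathcal S}F_\theta+\epsilon F_\theta(S_\theta)$, so $\hat S$ is an $\epsilon$-solution for both datasets. Its squared distance from at least one of the two truths is at least $c_2\delta^q/4$.

The two values of $\mathrm{Err}_\epsilon$ have the same distribution. Each is therefore at least $c_2\delta^q/4$ with probability at least $c_1/4$. Some fixed $\theta$ attains this average, which proves the theorem. ∎

**Evaluation at independent copies of the observed time.** The proof used only that $\nu$ has a bounded density and that $\nu([3/4,1])$ is bounded below. Because $\psi$ is odd in $x_2$, the marginal law of $T$ is the same for all $\theta$.

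This law has a bounded density on $[0,1]$. In (a), $\partial G_\theta/\partial x_1\ge1/16$ for every $u$ at which $G_\theta$ can be at most one. In (b), the conditional density is bounded. The law also gives $[3/4,1]$ a probability bounded below, by (P3) and the Lipschitz continuity of $G_\theta$ in $u$. Theorem 3 thus remains true when $\nu$ is the law of $T$ given $T\le1$.

## Appendix B: Supporting Lemmas

**Lemma 1 (Groups).** *Let $p\ge2$.*

*(a) For $f\in\mathcal H$ and $l\ge0$, $\ \|f_l-f\|_\infty\lesssim b_l$ and $\|f_l-f_{l-1}\|_\infty\lesssim b_l$.*

*(b) For a constant $c'$, at most $e^{c'n}$ groups have $n(A)=n$.*

*(c) The level-$l$ groups of any $f\in\mathcal H$ satisfy $\sum_An(A)\lesssim2^{l(p-1)}/b_l$.*

*Proof.* On a level-$l$ cube $Q$, Taylor's theorem and the rounding rule give
$$|\partial^\gamma(P_Q-f)|\lesssim2^{-l(\beta-|\gamma|)},\qquad|\gamma|<\beta .\tag{16}$$
This proves (a).

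The root polynomial has a bounded number of possible values. By (16), each rounded derivative for a child cube lies within a bounded number of grid steps of the corresponding derivative of the parent polynomial. Given the parent polynomial, the child polynomial therefore has a bounded number of possible values.

A group is determined by its tree, the polynomials on that tree, and $(a,a')$. There are at most $2^{2^pn}$ trees with $n$ nodes, and each has $e^{O(n)}$ labelings by polynomials. The tree determines $l$, and $l<n$, so $(a,a')$ has $e^{O(n)}$ possible values. This proves (b).

On a cube of level $m\le l$, the oscillation of $f$ is $O(2^{-m})$. By (a), and since $b_l\le2^{-m}$, the pair $(f_l,f_{l-1})$ takes $O(2^{-m}/b_l)$ values there. Counting the incidences between cubes and groups gives
$$\sum_An(A)\lesssim\sum_{m=0}^l2^{mp}\,2^{-m}/b_l\lesssim2^{l(p-1)}/b_l .\qquad∎$$

**Lemma 2 (Uniform deviation).** *Under Assumption 1, $E\Gamma_N\lesssim r_N$.*

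*Proof.* Attach to each observation an independent $\Theta\sim\nu$. For a class $\mathcal F$ of functions of $(Z,\Theta)$, write
$$\mathfrak R(\mathcal F)=E\sup_{g\in\mathcal F}\Big|\frac1N\sum_i\xi_ig(Z_i,\Theta_i)\Big|.$$
Call a uniformly bounded class *small* if $\mathfrak R(\mathcal F)\lesssim r_N$.

*Subgraphs.* Let $\Xi$ be a function of $(Z,\Theta)$ with bounded conditional density given $X$. We show that the indicators $\mathbf 1\{\Xi<f(X)\}$, with $f$ within $1/N$ of $\mathcal H$, form a small class. This is the classical chaining bound for sets with smooth boundaries (see Dudley, 1982).

For $2^{-j}\ge2/N$, these functions $f$ have a $2^{-j}$-net in supremum norm with log-cardinality $O(2^{jp/\beta})$ (Kolmogorov and Tikhomirov, 1959). Let $f^{(j)}$ be a nearest net point. The increment
$$\mathbf 1\{\Xi<f^{(j)}(X)\}-\mathbf 1\{\Xi<f^{(j-1)}(X)\}$$
is bounded by one and has second moment $O(2^{-j})$. The remainder after level $J$ is dominated by $\mathbf 1\{|\Xi-f^{(J)}(X)|\le2^{-J}\}$, whose mean is $O(2^{-J})$.

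Bernstein's inequality and a union bound at each level bound the complexity by a constant times
$$2^{-J}+\sum_{j=0}^J\Big\{\Big(\frac{2^{j(p/\beta-1)}}N\Big)^{1/2}+\frac{2^{jp/\beta}}N\Big\}.$$
This is $O(r_N)$ when $2^{-J}\asymp N^{-\beta/(\beta+p)}$.

*Closure properties.* A single bounded function forms a small class. Mixtures and sums preserve smallness. By contraction, so does composition with a fixed Lipschitz function. Products of small classes are small too, because $4gg'=(g+g')^2-(g-g')^2$.

*Residuals.* Let $\Xi=\tilde T$ when $\Delta=0$ and $\tilde T\le1$, and let $\Xi=\Theta$ otherwise. Its conditional density given $X$ is at most $\Lambda+v_1$, and
$$\ell(\Theta,Z,S)=S(\Theta|X)-\mathbf 1(\tilde T>\Theta)-(1-\Delta)\mathbf 1(\tilde T\le\Theta)\frac{S(\Theta|X)}{S(\Xi|X)} .$$
For admissible $S$, both $S(\Theta|X)$ and $S(\Xi|X)$ are mixtures of subgraph indicators. Moreover, $S(\Xi|X)\ge s_0$, and the reciprocal is Lipschitz on $[s_0,1]$. The functions
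$$w(\Theta)\,\mathbf 1\{\Theta<f(X)\}\,\ell(\Theta,Z,S)$$
therefore form a small class. Their conditional means given $Z$ are the $J_{S,f}(Z)$. Jensen's inequality and symmetrization finish the proof. ∎

For a bounded set $\mathcal Y\subset\mathbb R^N$, put
$$\omega(\mathcal Y)=E\sup_{y\in\mathcal Y}\Big|\sum_i\xi_iy_i\Big|,\qquad g(\mathcal Y)=E\sup_{y\in\mathcal Y}\sum_i g_iy_i,$$
where the $g_i$ are independent standard normal variables. Write $|y|_1$ and $|y|_2$ for the usual vector norms.

**Lemma 3 (Two known results).** *There is a universal constant $L_0$ with the following properties.*

*(a) (Bednorz and Latała, 2014, Theorem 1.1.) There are sets with $\mathcal Y\subset\mathcal Y_1+\mathcal Y_2$, $\ \sup_{y\in\mathcal Y_1}|y|_1\le L_0\omega(\mathcal Y)$ and $g(\mathcal Y_2)\le L_0\omega(\mathcal Y)$.*

*(b) (Talagrand, 2014, Chapter 2.) If a separable process $(H_y)_{y\in\mathcal Y}$ satisfies*
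$$P(|H_y-H_{y'}|>s)\le2\exp\{-s^2/(2\sigma^2|y-y'|_2^2)\}$$
*for all $y\ne y'$ and $s>0$, then $E\sup_{y,y'}|H_y-H_{y'}|\le L_0\sigma g(\mathcal Y)$.*

**Lemma 4 (Block comparison).** *Let $W_1,\dots,W_N$ be vectors in a Hilbert space, and partition their indices into blocks. Suppose that every block $j$ satisfies*
$$\Big\|\sum_{i\in j}y_iW_i\Big\|^2\le\sigma^2\sum_{i\in j}y_i^2\qquad\text{for all }y\in\mathbb R^N .$$
*If the $\theta_j$ are independent uniform signs, then for every bounded $\mathcal Y\subset\mathbb R^N$,*
$$E\sup_{y\in\mathcal Y}\Big\|\sum_j\theta_j\sum_{i\in j}y_iW_i\Big\|\lesssim\sigma\,\omega(\mathcal Y),$$
*with a universal constant.*

*Proof.* Let $H_y$ be the norm on the left. It is a seminorm in $y$. The hypothesis gives $\|W_i\|\le\sigma$, so $H_y\le\sigma|y|_1$.

We also have $EH_y^2\le\sigma^2|y|_2^2$. The bounded differences inequality for the signs gives
$$P(H_y>\sigma|y|_2+s)\le\exp\{-s^2/(2\sigma^2|y|_2^2)\}.$$
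Since $|H_y-H_{y'}|\le H_{y-y'}$, the process satisfies the condition of Lemma 3(b) with $\sigma$ multiplied by a universal constant.

Apply Lemma 3(a) to $\mathcal Y\cup\{0\}$. Translate $\mathcal Y_1$ and $\mathcal Y_2$ in opposite directions so that both contain zero. This at most doubles the bound on $|y|_1$ over $\mathcal Y_1$ and leaves $g(\mathcal Y_2)$ unchanged. Since $H_0=0$,
$$E\sup_{y\in\mathcal Y}H_y\le\sigma\sup_{y\in\mathcal Y_1}|y|_1+E\sup_{y\in\mathcal Y_2}|H_y-H_0|\lesssim\sigma\,\omega(\mathcal Y).\qquad∎$$
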